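# Optimal Error Estimates for Transport-Based Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transport map fitted to the joint law of design, data and parameter gives inexpensive approximations of the expected information gain (EIG). We determine how accurate such approximations can be when the fitted law is within Hellinger distance $\varepsilon$ of the true one. For the plug-in approximation of Koval, Herzog and Scheichl, we replace both uniform bounds in their error estimate by second moments, and obtain an estimate that implies theirs. For additive Gaussian noise in $n$ dimensions, we then build a second criterion from the same surrogate. Its mean error is at most $\sqrt{2n}\,\varepsilon+O(\varepsilon^2\log(1/\varepsilon))$ for every prior, every square-integrable forward map and every such surrogate. The constant $\sqrt{2n}$ is optimal among all methods, and so is the order of the remainder. For each individual model, the criterion also attains the optimal local first-order constant.

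## 1. Introduction

Bayesian optimal experimental design ranks experiments by what they are expected to reveal about an unknown parameter. The usual score is the EIG. For nonlinear inverse problems it has no closed form, and direct estimation requires many forward solves at every candidate design.

Koval, Herzog and Scheichl [13] reduce this cost by constructing a single surrogate $\widehat\pi$ for the joint density $\pi$ of design, data and parameter. They use the tensor-train transport maps of [6], whose accuracy $\varepsilon$ is controlled in Hellinger distance; see [7] for a further development. Their main theorem bounds the mean error of the resulting EIG by $4\sqrt2\,\varepsilon(\|c_1\|+\|c_2\|)$. Here $c_1$ is a uniform bound on the ratio of the true to the surrogate posterior, and $c_2$ is a uniform bound on the logarithmic ratio of the surrogate posterior to the prior. The authors point out that the second assumption is restrictive. Indeed, it fails for a linear Gaussian model even if $\widehat\pi=\pi$.

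The closest other result is due to Duong, Helin and Rojo-Garcia [10]. They keep the prior fixed, perturb the likelihood in Kullback–Leibler (KL) divergence, and prove a square-root rate whose exponent is sharp. Their constant involves second moments of the information density. For Gaussian noise, these are bounded through fourth moments of both forward maps. For Wasserstein perturbations, the entropy of a Gaussian-smoothed law has a Lipschitz constant of order $\sqrt n$ [12, 17]. A Hellinger bound, however, controls neither of these two notions of distance. The guarantees in [14, 15] concern estimators that draw fresh samples from the true model. The two-sided bounds in [9] have a gap governed by the nonlinearity of the model.

**Our approach.** We first compare the true and plug-in criteria through the angle between the square roots of the densities. We then exploit the fact that the prior and the noise law are known. Fitting a Gaussian location to $\widehat\pi$ in the data variable recovers an approximate forward map, which we insert into the variational marginal formula for the EIG [3, 11]. The fit is Beran's minimum Hellinger distance functional [4], whose robustness is classical [8]. We also use a defensive mixture, as in [6, 13]. Our lower bounds are two-point arguments over all models compatible with a given surrogate, a viewpoint related to [2].

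**Contributions.**

1. We bound the error of the plug-in criterion without any uniform bound on a density ratio (Theorem 3.3). This implies the theorem of [13], with $c_1$ entering only through its logarithm.
2. For a projected criterion, we prove a nonasymptotic estimate that assumes nothing about the surrogate except its Hellinger accuracy (Theorem 4.6). The leading constant is at most $\sqrt{2n}$, whatever the prior, the parameter dimension and the noise level. The probability of exceeding a fixed tolerance is $O(\varepsilon^2\log(1/\varepsilon))$, compared with $O(\varepsilon)$ in [13].
3. We show that the mean error estimate is optimal, both near each model (Theorem 5.3) and in the worst case (Theorem 5.4). The plug-in criterion admits no such estimate (Proposition 5.1 and Section 6).

**Limitations and outlook.** The projected criterion needs no additional forward solves, but it does need one $n$-dimensional location fit per prior sample. We do not analyze the cost of that fit, and we report no numerical experiments. The numerical constant in the remainder is not optimized. The prior is treated as exact, so errors inherited from earlier stages of a sequential design are not covered by Theorem 4.6.

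**Outline.** Section 2 fixes the setting. Sections 3 and 4 contain the estimates for the plug-in and projected criteria. Section 5 establishes optimality, and Section 6 compares the criteria on two explicit models.

## 2. Background

Section 2.1 describes the design problem and collects standard tools. Section 2.2 states the estimate that we improve.

### 2.1. Bayesian inverse problems and expected information gain

A design $e$, a parameter $m$ and data $d\in\mathbb R^n$ are related by
$$d=F(e,m)+\eta,$$
where $e\sim\pi_e$, $m\sim\pi_m$ and $\eta\sim\mathcal N(0,I_n)$ are independent. A known, design-dependent noise covariance reduces to this case by whitening the data. The design and parameter spaces are standard Borel spaces with fixed $\sigma$-finite reference measures.

Let $\varphi_a$ be the density of $\mathcal N(a,I_n)$, so that the joint density is $\pi=\pi_e\,\pi_m\,\varphi_{F(e,m)}(d)$. We write $\mathbb E_e,\mathbb E_m,\mathbb E_\eta$ for the separate expectations and $\mathbb E$ for the full one. The Euclidean norm is $|\cdot|$ and the $L^2(\pi)$ norm is $\|\cdot\|$. The information density, the EIG and the information variance are
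$$h=\log\frac{\pi_{m|e,d}}{\pi_m},\qquad \Psi(e)=\mathbb E_{\pi_{d,m|e}}[h],\qquad V(e)=\operatorname{Var}_{\pi_{d,m|e}}[h].$$

The Hellinger distance is given by $D_H(p,q)^2=1-\int\sqrt{pq}$. Both $D_H^2$ and $D_{KL}$ are jointly convex and do not increase under marginalization. We use the Gibbs inequality, Bessel's inequality and the Gaussian affinity:
$$\mathbb E_q f\le D_{KL}(q\|p)+\log\mathbb E_p\exp f,\tag{2.1}$$
$$\big|\mathbb E_\eta[\eta f(\eta)]\big|^2\le\operatorname{Var}f(\eta),\tag{2.2}$$
$$\int\sqrt{\varphi_a\varphi_b}=\exp(-|a-b|^2/8).\tag{2.3}$$

For any forward map $G$, let $\Psi_G$ be its EIG and let $p_G=\mathbb E_m\varphi_{G(e,m)}$ be its evidence. For a density $q$ on $\mathbb R^n$, put $\ell_q(a)=D_{KL}(\varphi_a\|q)$. The chain rule for the KL divergence gives
$$\mathbb E_m\,\ell_q(G(e,m))=\Psi_G(e)+D_{KL}(p_G\|q).\tag{2.4}$$
Taking $q=\varphi_0$ shows that $\Psi_G\le\frac12\mathbb E_m|G|^2$.

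### 2.2. The transport-based approximation

Let $\widehat\pi$ be a joint density with $D_H(\pi,\widehat\pi)\le\varepsilon$. Conditional densities are defined arbitrarily where the conditioning marginal vanishes. A Knothe–Rosenblatt map in the order $(e,d,m)$ gives access to $\widehat\pi_{d|e}$ and $\widehat\pi_{m|e,d}$. The *plug-in criterion* of [13] is
$$\widehat\Psi(e)=\mathbb E_{\widehat\pi_{d,m|e}}[\widehat h],\qquad \widehat h=\log\frac{\widehat\pi_{m|e,d}}{\pi_m}.$$
We denote the corresponding variance by $\widehat V(e)$. The main theorem of [13, Section 3.4] assumes that
$$\sup_m\frac{\pi_{m|e,d}}{\widehat\pi_{m|e,d}}\le c_1(e,d),\qquad \sup_{d,m}|\widehat h|\le c_2(e),\tag{2.5}$$
and concludes that
$$\mathbb E_e|\Psi-\widehat\Psi|\le4\sqrt2\,\varepsilon\,(\|c_1\|+\|c_2\|).\tag{2.6}$$
Its probability bound follows from (2.6) by Markov's inequality.

## 3. Error estimates for the plug-in approximation

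Nothing in this section uses the Gaussian form of the likelihood. For densities $p$ and $q$, let
$$s(p,q)=\Big(1-\big(\textstyle\int\sqrt{pq}\big)^2\Big)^{1/2}$$
be the sine of the angle between $\sqrt p$ and $\sqrt q$. Note that $D_H\le s$. Let $H_2(t)=-t\log t-(1-t)\log(1-t)$.

**Lemma 3.1.** *If $D_H(\pi_{x,y},\widehat\pi_{x,y})\le\varepsilon$, then $\mathbb E_{\pi_y}\big[s(\pi_{x|y},\widehat\pi_{x|y})^2\big]\le2\varepsilon^2$.*

*Proof.* Let $c(y)=\int\sqrt{\pi_{x|y}\widehat\pi_{x|y}}$, and let $D$ be the joint Hellinger distance. By Cauchy–Schwarz,
$$1-D^2=\int c\sqrt{\pi_y\widehat\pi_y}\le(\mathbb E_{\pi_y}c^2)^{1/2}.$$
Hence $\mathbb E_{\pi_y}[1-c^2]\le1-(1-D^2)^2\le2\varepsilon^2$. ∎

The next bound has the form of the Fannes–Audenaert inequality [1], with moments in place of the alphabet size. Angular continuity bounds for finite-dimensional conditional entropies appear in [16, 18].

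**Proposition 3.2.** *For a density $P$ of $(d,m)$, let $h_P=\log(P_{m|d}/\pi_m)$ and $\Phi(P)=\mathbb E_Ph_P\in[0,\infty]$. Suppose that $h_P\in L^2(P)$. Then for every density $Q$, with $s=s(P,Q)$ and $c=\sqrt{1-s^2}$,*
$$\Phi(P)-\Phi(Q)\le2cs\sqrt{\operatorname{Var}_Ph_P}+s^2\Phi(P)+H_2(s^2).\tag{3.1}$$

*Proof.* We may assume that $\Phi(Q)<\infty$ and $0<s<1$, since the other cases are immediate. Put
$$f=\log\big(c^2\exp h_P+s^2\big).$$
Then $f\ge\log s^2$ and $f\ge h_P+\log c^2$. Since $f$ is a $1$-Lipschitz function of $h_P$, we have $\operatorname{Var}_Pf\le\operatorname{Var}_Ph_P$. Moreover, $\mathbb E_m\exp f(d,m)\le1$ for each $d$. Applying (2.1) to $Q_{m|d}$ and $\pi_m$ therefore gives $\Phi(Q)\ge\mathbb E_Qf$.

Write $\sqrt Q=c\sqrt P+sw$, where $w$ is a unit vector in $L^2$ orthogonal to $\sqrt P$. Then
$$\begin{aligned}
\mathbb E_Qf&=c^2\,\mathbb E_Pf+2cs\int w\sqrt P\,(f-\mathbb E_Pf)+s^2\int w^2f\\
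&\ge c^2\Phi(P)+c^2\log c^2-2cs\sqrt{\operatorname{Var}_Ph_P}+s^2\log s^2 .
\end{aligned}$$
Rearranging gives (3.1). ∎

Neither $P$ nor $Q$ was required to have marginal $\pi_m$, so the proposition applies in both directions.

**Theorem 3.3.** *Let $D_H(\pi,\widehat\pi)\le\varepsilon$ and $s_e=s(\pi_{d,m|e},\widehat\pi_{d,m|e})$. Suppose that*
$$M(e)^2:=\max\big\{\mathbb E_{\pi_{d,m|e}}[h^2],\ \mathbb E_{\widehat\pi_{d,m|e}}[\widehat h^2]\big\}$$
*is finite for almost every $e$. Then $\mathbb E_es_e^2\le2\varepsilon^2$ and*
$$|\Psi-\widehat\Psi|\le2s_e\sqrt{\max\{V,\widehat V\}}+s_e^2\max\{\Psi,\widehat\Psi\}+H_2(s_e^2),\tag{3.2}$$
$$\mathbb E_e|\Psi-\widehat\Psi|\le\sqrt2\,\varepsilon\,\big(2\|M\|+\tfrac74\big).\tag{3.3}$$
*In particular, if (2.5) holds with square-integrable $c_1$ and $c_2$, then*
$$\mathbb E_e|\Psi-\widehat\Psi|\le\sqrt2\,\varepsilon\big(2\|\log c_1\|+2\|c_2\|+\tfrac{13}4\big)\le\sqrt2\,\varepsilon\,\big(4\|c_1\|+2\|c_2\|\big).\tag{3.4}$$

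*Proof.* The bound on $s_e$ is Lemma 3.1, and (3.2) is Proposition 3.2 used in both directions. In (3.1), Cauchy–Schwarz gives
$$2cs\sqrt{\operatorname{Var}_Ph_P}+s^2\Phi(P)\le s\sqrt{4c^2+s^2}\,(\mathbb E_Ph_P^2)^{1/2}\le2s\,(\mathbb E_Ph_P^2)^{1/2}.$$
Also $H_2(s^2)\le\frac34s+s^2\le\frac74s$. Thus $|\Psi-\widehat\Psi|\le s_e(2M+\frac74)$, and (3.3) follows by Cauchy–Schwarz.

Now assume (2.5). Then $c_1\ge1$, and the positive part of $h$ is at most $c_2+\log c_1$. The negative part satisfies
$$\mathbb E_{\pi_{d,m|e}}[h_-^2]=\int\pi_{d|e}\,\pi_m\,h_-^2\exp h\le\sup_{t\ge0}t^2\exp(-t)<\tfrac9{16}.$$
Hence $\|M\|\le\|c_2\|+\|\log c_1\|+\frac34$, which gives the first inequality in (3.4). The second follows from $2\log c_1\le\frac34c_1$ and $c_1\ge1$. ∎

## 4. A projected approximation of the expected information gain

Some condition on the surrogate is necessary for $\widehat\Psi$. For a Gaussian prior, mix $\pi$ with mass $\varepsilon^2$ of a product law that has design marginal $\pi_e$ and Cauchy tails in $m$. The Hellinger error is at most $\varepsilon$, yet $\widehat\Psi\ge D_{KL}(\widehat\pi_{m|e}\|\pi_m)=\infty$.

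In Section 4.1 we define a criterion that needs no such condition. Section 4.2 identifies its leading error constant, and Section 4.3 proves the estimate.

### 4.1. Construction of the criterion

Fix $0<\varepsilon\le\frac12$, and write $|a|^2_{W}=a^\top Wa$. Our only assumption on the forward map is that
$$\mathbb E\,|F|^2_{\Sigma^{-1}}\le k\tag{A}$$
for a known positive definite matrix $\Sigma$ and a known $k>0$. For example, if $\|F\|^2\le nS$, we can take $\Sigma=SI_n$ and $k=n$.

Let $\rho$ be the density of $\mathcal N(0,I_n+\varepsilon^{-2}\Sigma)$, and set
$$K=\{a:|a|^2_{\Sigma^{-1}}\le k\varepsilon^{-2}\},\qquad L=1+\frac k2+\log\varepsilon^{-2}+\frac12\log\det(I_n+\varepsilon^{-2}\Sigma).$$
Then $L\ge2$, and $\mathbb P(F\notin K)\le\varepsilon^2$ by Markov's inequality. Define
$$a^*(e,m)\in\operatorname*{arg\,max}_{a\in\mathbb R^n}\int\sqrt{\widehat\pi_{d|e,m}\,\varphi_a},\qquad G=\Pi_Ka^*,\qquad \widehat r=(1-\varepsilon^2)\widehat\pi_{d|e}+\varepsilon^2\rho,$$
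where $\Pi_K$ is the Euclidean projection onto $K$. The objective is measurable in $(e,m)$. As a function of $a$, it is smooth and positive and vanishes at infinity. A measurable maximizer therefore exists.

The *projected criterion* is
$$\widetilde\Psi(e)=\mathbb E_m\,\ell_{\widehat r}(G)=\mathbb E_m\mathbb E_\eta\left[\log\frac{\varphi_0(\eta)}{\widehat r\,(G(e,m)+\eta)}\right].\tag{4.1}$$
It involves no evaluation of $F$. The maximizer $a^*$ can be computed from the unnormalized slice $\widehat\pi(e,\cdot,m)$.

For $C=\varepsilon^{-2}\Sigma$ and all $a,y$, we have
$$|y|^2_{(I+C)^{-1}}=\min_x\big(|x|^2_{C^{-1}}+|y-x|^2\big)\le|a|^2_{C^{-1}}+|y-a|^2 .$$
Consequently,
$$\log\frac{\varphi_a(y)}{\varepsilon^2\rho(y)}\le L+\tfrac12\big(\varepsilon^2|a|^2_{\Sigma^{-1}}-k\big).\tag{4.2}$$
The right-hand side is at most $L$ for $a\in K$.

### 4.2. Sensitivity to the forward map

A *Gaussian mixture* is a density $q=\int\varphi_x\,\nu(\mathrm dx)$, where $\nu$ is a probability measure.

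**Lemma 4.1.** *If $q$ is a Gaussian mixture, then $\ell_q$ is finite and smooth, and*
$$\nabla\ell_q(a)=-\mathbb E_\eta[\nabla\log q(a+\eta)]=-\mathbb E_\eta[\eta\log q(a+\eta)],\tag{4.3}$$
$$-\ell_q(a)\,I_n\preceq\nabla^2\ell_q(a)\preceq I_n,\qquad|\nabla\ell_q(a)|^2\le2\ell_q(a).\tag{4.4}$$

*Proof.* The function $\psi(y)=\log q(y)+|y|^2/2$ is a log-Laplace transform, so it is smooth and convex. It is bounded above by $|y|^2/2$. By convexity, $|\psi|$ grows at most quadratically and $|\nabla\psi|$ at most linearly. We have
$$\ell_q(a)=\text{const}+|a|^2/2-\mathbb E_\eta\psi(a+\eta).$$
This gives smoothness and $\nabla^2\ell_q\preceq I_n$. Differentiation and Gaussian integration by parts give (4.3). The gradient bound follows from
$$0\le\ell_q\big(a-\nabla\ell_q(a)\big)\le\ell_q(a)-\tfrac12|\nabla\ell_q(a)|^2 .$$

For the lower Hessian bound, fix a unit vector $v$. Put $\xi=v\cdot\eta$ and $Z=\log(\varphi_0(\eta)/q(a+\eta))$. Since $\mathbb E[(\xi^2-1)\log\varphi_0(\eta)]=-1$, differentiating the Gaussian kernel twice gives
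$$\partial_v^2\ell_q(a)=-\mathbb E[(\xi^2-1)\log q(a+\eta)]=1-\ell_q(a)+\mathbb E[\xi^2Z].$$
Note that $\mathbb E\exp(-Z)=1$. Apply (2.1) to the densities $\xi^2\varphi_0$ and $\varphi_0$, and then Jensen's inequality:
$$-\mathbb E[\xi^2Z]\le\mathbb E[\xi^2\log\xi^2]\le2\log\mathbb E|\xi|^3<2\log1.6<1 .$$
Thus $\partial_v^2\ell_q(a)\ge-\ell_q(a)$. ∎

We define the *sensitivity* $\gamma$ of the model by
$$u(e,m)=\nabla\ell_{p_F}(F(e,m)),\qquad\gamma(e)^2=\mathbb E_m|u(e,m)|^2.$$
Differentiating the mixture $p_F$ gives
$$-\nabla\log p_F(d)=\mathbb E[\eta\mid e,d]=d-\mathbb E[F\mid e,d].\tag{4.5}$$
Hence $u=F-\mathbb E\big[\mathbb E[F\mid e,d]\mid e,m\big]$. Up to sign, $u$ is the bias of the posterior mean of the noise-free observation.

**Proposition 4.2.** *For almost every design, $\gamma(e)^2\le\min\{n/4,\ 2\Psi(e),\ V(e)\}$.*

*Proof.* Fix $e$ and put $J=\mathbb E[\eta\mid d]$. Since $\mathbb E[J\cdot\eta]=\mathbb E|J|^2$, we have $\mathbb E|J-\eta/2|^2=n/4$. By (4.3) and (4.5), $u=\mathbb E[J-\eta/2\mid m]$. Jensen's inequality gives the first bound.

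The second bound follows from (4.4) and $\mathbb E_m\ell_{p_F}(F)=\Psi$.

For the third, Bayes' law gives $h=\log\varphi_0(\eta)-\log p_F(F+\eta)$. Thus $u=\mathbb E_\eta[\eta h]$, and (2.2) yields $\gamma^2\le\mathbb E_m\operatorname{Var}_\eta h\le V$. ∎

### 4.3. Error estimates

The first lemma controls the location fit.

**Lemma 4.3.** *Let $q$ be a density on $\mathbb R^n$, let $b\in\mathbb R^n$, and put $s=s(q,\varphi_b)$. If $a$ maximizes $\int\sqrt{q\varphi_a}$, then $D_H(\varphi_a,\varphi_b)^2\le2s^2$. If also $s\le\frac12$, then*
$$|a-b|\le2s+4s^2\le4s.$$

*Proof.* Put $t=|a-b|$, which we may assume to be positive, and put $\theta=\arcsin s$. Both $\sqrt{\varphi_a}$ and $\sqrt{\varphi_b}$ lie within angle $\theta$ of $\sqrt q$. The triangle inequality for angles and (2.3) give
$$\exp(-t^2/8)\ge\cos2\theta=1-2s^2.$$
This is the first claim.

Let $v=(b-a)/t$, and let $w(y)=v\cdot(y-a)\sqrt{\varphi_a(y)}$. This is a unit vector in $L^2$, equal to twice the derivative of $a\mapsto\sqrt{\varphi_a}$ in direction $v$. Stationarity gives $\langle\sqrt q,w\rangle=0$. Differentiating (2.3) gives $\langle\sqrt{\varphi_b},w\rangle=\frac t2\exp(-t^2/8)$.

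Bessel's inequality for the orthonormal pair $\sqrt q,w$ now yields $\frac t2\exp(-t^2/8)\le s$. For $s\le\frac12$, we conclude that
$$t\le\frac{2s}{1-2s^2}\le2s+8s^3\le2s+4s^2.\qquad∎$$

The next comparison is classical; see [5].

**Lemma 4.4.** *If densities $p$ and $q$ satisfy $p\le\exp(L)\,q$ with $L\ge2$, then $D_{KL}(p\|q)\le4L\,D_H(p,q)^2$.*

*Proof.* For $x\ge0$,
$$x^2\log x^2-x^2+1\le(2+\log_+x^2)(x-1)^2.$$
Indeed, the right side minus the left side vanishes at $1$, together with its derivative. On $(0,1)$ its derivative is $4(x-1-x\log x)\le0$. On $(1,\infty)$ its second derivative is $6-4/x-2/x^2\ge0$. Taking $x=\sqrt{p/q}$ and integrating against $q$ gives $D_{KL}\le2(2+L)D_H^2$. ∎

For the rest of this section, assume (A) and $D_H(\pi,\widehat\pi)\le\varepsilon$. Put
$$s=s\big(\varphi_{F(e,m)},\widehat\pi_{d|e,m}\big),\qquad r=(1-\varepsilon^2)p_F+\varepsilon^2\rho.$$
Lemma 3.1 gives $\mathbb Es^2\le2\varepsilon^2$. The density $r$ is a Gaussian mixture and is used only in the analysis.

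**Proposition 4.5.** *We have*
$$\mathbb E_e\big[D_{KL}(p_G\|\widehat r)+D_{KL}(p_G\|r)+D_{KL}(p_F\|r)\big]\le85L\varepsilon^2,\tag{4.6}$$
$$\|\nabla\ell_r(F)-u\|^2\le2\varepsilon^2.\tag{4.7}$$

*Proof.* If $F\in K$, then $|G-F|\le|a^*-F|$. By Lemma 4.3 and (2.3),
$$D_H(\varphi_G,\varphi_F)^2\le2s^2+\mathbf 1_{F\notin K}.$$
Convexity gives $\mathbb E_eD_H(p_G,p_F)^2\le5\varepsilon^2$. Lemma 3.1, applied to the $(e,d)$-marginals, gives $\mathbb E_eD_H(p_F,\widehat\pi_{d|e})^2\le2\varepsilon^2$. Hence
$$\mathbb E_eD_H(p_G,\widehat\pi_{d|e})^2\le(\sqrt5+\sqrt2)^2\varepsilon^2\le14\varepsilon^2 .$$
By convexity and $D_H\le1$, mixing in $\varepsilon^2\rho$ adds at most $\varepsilon^2$ to a squared distance. Therefore
$$\mathbb E_eD_H(p_G,r)^2\le6\varepsilon^2,\qquad\mathbb E_eD_H(p_G,\widehat r)^2\le15\varepsilon^2.$$
Since $G\in K$, inequality (4.2) gives $p_G\le\exp(L)\min\{r,\widehat r\}$. By Lemma 4.4, the first two terms in (4.6) contribute at most $84L\varepsilon^2$. The third is at most $-\log(1-\varepsilon^2)\le L\varepsilon^2$.

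For (4.7), put $x=\varepsilon^2\rho/((1-\varepsilon^2)p_F)$. By (4.3),
$$\nabla\ell_r(F)-u=-\mathbb E_\eta\big[\eta\log\big(1+x(F+\eta)\big)\big].$$
Using (2.2) and $\log^2(1+x)\le x$, we obtain
$$\mathbb E_m|\nabla\ell_r(F)-u|^2\le\int x\,p_F=\frac{\varepsilon^2}{1-\varepsilon^2}\le2\varepsilon^2.\qquad∎$$

These estimates combine to give the central result of the paper.

**Theorem 4.6.** *Assume (A), and let $\widehat\pi$ be any density with $D_H(\pi,\widehat\pi)\le\varepsilon\le\frac12$. Then there are functions $\sigma,B\ge0$ of the design such that*
$$|\Psi-\widetilde\Psi|\le2\gamma\sigma+B,\qquad\mathbb E_e\sigma^2\le2\varepsilon^2,\qquad\mathbb E_eB\le113L\varepsilon^2.\tag{4.8}$$
*Consequently,*
$$\begin{aligned}\mathbb E_e|\Psi-\widetilde\Psi|&\le2\sqrt2\,\|\gamma\|\,\varepsilon+113L\varepsilon^2\\&\le\min\big\{\sqrt{2n},\,4\sqrt{\mathbb E_e\Psi}\big\}\,\varepsilon+113L\varepsilon^2.\end{aligned}\tag{4.9}$$
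*Moreover, for every $\zeta>0$,*
$$\mathbb P_{\pi_e}\big(|\Psi-\widetilde\Psi|\le\zeta\big)\ge1-\frac{8n\varepsilon^2}{\zeta^2}-\frac{226L\varepsilon^2}{\zeta}.\tag{4.10}$$

*Proof.* Three applications of (2.4) give, for almost every $e$,
$$\widetilde\Psi-\Psi=\mathbb E_m[\ell_r(G)-\ell_r(F)]+D_{KL}(p_G\|\widehat r)-D_{KL}(p_G\|r)+D_{KL}(p_F\|r).\tag{4.11}$$
We claim that
$$|\ell_r(G)-\ell_r(F)|\le2s|\nabla\ell_r(F)|+12Ls^2+L\mathbf 1_{F\notin K}+\tfrac12\varepsilon^2|F|^2_{\Sigma^{-1}}.\tag{4.12}$$
By (4.2), $0\le\ell_r\le L$ on the convex set $K$. By Lemma 4.1, on $K$ the Hessian of $\ell_r$ has operator norm at most $L$, and $|\nabla\ell_r|\le\sqrt{2L}\le L$. There are three cases.

- If $F\in K$ and $s\le\frac12$, then Taylor's formula and Lemma 4.3 bound the left side of (4.12) by
$$(2s+4s^2)|\nabla\ell_r(F)|+\tfrac L2(4s)^2\le2s|\nabla\ell_r(F)|+12Ls^2.$$
- If $F\in K$ and $s>\frac12$, the left side is at most $L\le4Ls^2$.
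- If $F\notin K$, both values of $\ell_r$ lie in $[0,\,L+\frac12\varepsilon^2|F|^2_{\Sigma^{-1}}]$ by (4.2).

This proves (4.12). Its last three terms have total expectation at most $(24+1+1)L\varepsilon^2$.

For the first term of (4.12), put $\sigma^2=\mathbb E_ms^2$. Then
$$\mathbb E_m\big[2s|\nabla\ell_r(F)|\big]\le2\gamma\sigma+2\,\mathbb E_m\big[s\,|\nabla\ell_r(F)-u|\big].$$
By (4.7) and Cauchy–Schwarz, the last term has expectation at most $4\varepsilon^2\le2L\varepsilon^2$. Inserting these bounds and (4.6) into (4.11) proves (4.8), since $26+2+85=113$.

Cauchy–Schwarz and Proposition 4.2 give (4.9). Finally, $2\gamma\le\sqrt n$, so an error above $\zeta$ forces $\sqrt n\,\sigma>\zeta/2$ or $B>\zeta/2$. Markov's inequality for $\sigma^2$ and for $B$ gives (4.10). ∎

**Remark 4.7** (Consequences of Theorem 4.6).

1. *Many observations.* The bound can be independent of $n$. For example, suppose that $\mathbb EF_j^2\le4^{-j}$ for $j=1,\dots,n$. We may take $\Sigma=\operatorname{diag}(2^{-j})$ and $k=1$. Then $\mathbb E_e\Psi\le\frac16$ and $L=O(\log^2(1/\varepsilon))$, uniformly in $n$.
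2. *Uniformity in the design.* The law $\pi_e$ may be a point mass. If the hypotheses hold conditionally on each design, then (4.9) holds for each design.
3. *Choice of design.* Fix $\alpha\in(0,1]$. Suppose that $\widetilde w$ maximizes $\mathbb E_e[w\widetilde\Psi]$ over weights with $0\le w\le1/\alpha$ and $\mathbb E_ew=1$. Every such $w$ satisfies $|w-\widetilde w|\le1/\alpha$ and $\|w-\widetilde w\|^2\le2/\alpha$. Hence (4.8) gives
$$\mathbb E_e[(w-\widetilde w)\Psi]\le\mathbb E_e[(w-\widetilde w)(\Psi-\widetilde\Psi)]\le2\sqrt{n/\alpha}\;\varepsilon+113L\varepsilon^2/\alpha.$$
4. *Sampling error.* The integrand $Z$ in (4.1) satisfies $Z\le L$ and $\mathbb E_\eta\exp(-Z)=1$. Its second moment is therefore at most $L^2+1$. Averaging $N$ independent samples adds a root mean square error of at most $\sqrt{(L^2+1)/N}$.

## 5. Optimality of the error estimates

Section 5.1 gives a lower bound for the plug-in criterion. Section 5.2 treats arbitrary ways of using the surrogate.

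### 5.1. The plug-in criterion

**Proposition 5.1.** *If $F\in L^2$ and $\mathbb E_eV<\infty$, then*
$$\liminf_{\varepsilon\to0}\ \frac1\varepsilon\sup_{D_H(\pi,\widehat\pi)\le\varepsilon}\mathbb E_e|\Psi-\widehat\Psi|\ge2\sqrt2\,(\mathbb E_eV)^{1/2}.$$
*This remains true if the supremum is restricted to $\frac12\pi\le\widehat\pi\le\frac32\pi$.*

*Proof.* Let $w(e,d,m)$ be bounded, with $\mathbb E[w\mid e]=0$ and $\|w\|<1$. Put $\widehat\pi=(1+\sqrt8\,\varepsilon w)\pi$. Then $D_H(\pi,\widehat\pi)^2=\varepsilon^2\|w\|^2+O(\varepsilon^3)$, so $\widehat\pi$ is admissible for small $\varepsilon$. By (2.1),
$$\widehat\Psi\ge\mathbb E_{\widehat\pi_{d,m|e}}[h]=\Psi+\sqrt8\,\varepsilon\,\mathbb E[w(h-\Psi)\mid e].$$
The supremum of $\mathbb E[w(h-\Psi)]$ over these $w$ is $\|h-\Psi\|=(\mathbb E_eV)^{1/2}$. ∎

### 5.2. Arbitrary criteria

Let $\pi^F$ denote the joint density with forward map $F$. A *rule* $A$ assigns to each joint density $\widehat\pi$ a measurable function $A[\widehat\pi]$ of the design. For a class $\mathcal C$ of forward maps, the best achievable error is
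$$R(\varepsilon,\mathcal C)=\inf_A\ \sup\big\{\mathbb E_e|A[\widehat\pi]-\Psi_F|:\ F\in\mathcal C,\ D_H(\pi^F,\widehat\pi)\le\varepsilon\big\}.$$
The rule may depend on $\pi_e$, $\pi_m$, $\varepsilon$ and $\mathcal C$, and its computational cost is unrestricted.

Suppose that the joint densities of $F_+,F_-\in\mathcal C$ are both within $\varepsilon$ of one density $\widehat\pi$. The triangle inequality then gives
$$R(\varepsilon,\mathcal C)\ge\tfrac12\,\mathbb E_e[\Psi_{F_+}-\Psi_{F_-}].\tag{5.1}$$
By (2.3), we also have
$$D_H(\pi^F,\pi^{F'})^2=\mathbb E\big[1-\exp(-|F-F'|^2/8)\big]\le\|F-F'\|^2/8.\tag{5.2}$$

**Lemma 5.2.** *Write $u_F$ for the field $u$ of Section 4.2. The map $F\mapsto u_F$ is continuous on $L^2(\pi_e\otimes\pi_m;\mathbb R^n)$. Moreover, if $|v|\le b$ everywhere and $|\delta|b\le1$, then*
$$\big|\mathbb E_e[\Psi_{F+\delta v}-\Psi_F]-\delta\,\mathbb E[u_F\cdot v]\big|\le\delta^2b^2(1+\mathbb E_e\Psi_F).\tag{5.3}$$

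*Proof.* Let $F_j\to F$ in $L^2$. Every subsequence has a further subsequence along which $F_j\to F$ almost everywhere and $\mathbb E_m|F_j-F|\to0$ for almost every $e$. For such $e$, the functions $p_{F_j}$ and $\nabla p_{F_j}$ converge uniformly to $p_F$ and $\nabla p_F$, because $\varphi_0$ and $\nabla\varphi_0$ are Lipschitz. Since $p_F>0$,
$$\nabla\log p_{F_j}(F_j+\eta)\to\nabla\log p_F(F+\eta)\quad\text{almost surely}.$$
By (4.5), the fourth moments of these variables are at most $\mathbb E|\eta|^4$. The convergence therefore holds in $L^2$. Averaging over $\eta$ proves continuity.

For (5.3), put $\ell=\ell_{p_F}$. By (2.4),
$$\Psi_{F+\delta v}-\Psi_F=\mathbb E_m[\ell(F+\delta v)-\ell(F)]-D_{KL}(p_{F+\delta v}\|p_F).$$
By convexity, the divergence is at most $\delta^2b^2/2$. For $|z|\le1$, Lemma 4.1 gives
$$\ell(F+z)\le\ell(F)+\sqrt{2\ell(F)}+\tfrac12\le2\ell(F)+1.$$
Thus the Hessian of $\ell$ has norm at most $2\ell(F)+1$ on the segment from $F$ to $F+\delta v$. The first-order Taylor remainder is at most $\delta^2b^2(\ell(F)+\frac12)$. Taking expectations proves (5.3). ∎

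The leading term of (4.9) is optimal even for rules that are told an arbitrarily small neighborhood of the true model.

**Theorem 5.3.** *Let the prior be arbitrary, and let $F\in L^2$ have sensitivity $\gamma$. Let $\mathcal C_\varepsilon=\{F':\|F'-F\|\le t_\varepsilon\}$, where $t_\varepsilon\ge\sqrt8\,\varepsilon$ and $t_\varepsilon\to0$. Then*
$$\lim_{\varepsilon\to0}\frac{R(\varepsilon,\mathcal C_\varepsilon)}{\varepsilon}=2\sqrt2\,\|\gamma\|,$$
*and the projected criterion attains this limit.*

*Proof.* For small $\varepsilon$, every member of $\mathcal C_\varepsilon$ satisfies (A) with $\Sigma=I_n$ and $k=(\|F\|+1)^2$. With these choices, $L\varepsilon\to0$. The upper bound follows from (4.9), the identity $\|\gamma\|=\|u_F\|$ and the continuity in Lemma 5.2.

For the lower bound, take a bounded $v$ with $\|v\|=1$, and put $F_\pm=F\pm\sqrt8\,\varepsilon v$. By (5.2), both joint densities are within $\varepsilon$ of $\pi^F$. Then (5.1) and (5.3) give
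$$R(\varepsilon,\mathcal C_\varepsilon)\ge\sqrt8\,\varepsilon\,\mathbb E[u_F\cdot v]-O(\varepsilon^2).$$
Divide by $\varepsilon$, let $\varepsilon\to0$, and take the supremum over $v$. ∎

We finish with the worst case, in which both terms of (4.9) are needed.

**Theorem 5.4.** *Let $\pi_m=\mathcal N(0,I_{n+1})$, let $\pi_e$ be arbitrary, and let $\mathcal C_S=\{F:\|F\|^2\le nS\}$. For all $n\ge1$, $S\ge2$ and $0<\varepsilon\le\frac12$,*
$$\frac1{10}\le\frac{R(\varepsilon,\mathcal C_S)}{\sqrt n\,\varepsilon+n\varepsilon^2\log(1+S/\varepsilon^2)}\le255.$$
*For fixed $n$ and $S$,*
$$\lim_{\varepsilon\to0}R(\varepsilon,\mathcal C_S)/\varepsilon=\sqrt{2n}.$$

*Proof.* Put $\Lambda=\log(1+S/\varepsilon^2)$, so that $\Lambda>2$. With $\Sigma=SI_n$ and $k=n$, we have $L\le\frac94n\Lambda$. Thus (4.9) gives
$$R(\varepsilon,\mathcal C_S)\le\sqrt{2n}\,\varepsilon+255\,n\varepsilon^2\Lambda,$$
which proves both upper bounds.

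For the lower bounds, write $m=(m_0,m')$ with $m'\in\mathbb R^n$. First take $F_+=m'$ and $F_-=(1-\varepsilon/\sqrt n)m'$. Their joint densities are within $\varepsilon$ of each other by (5.2). The EIG of $am'$ is $\frac n2\log(1+a^2)$, whose derivative is at least $2n/5$ on $[\frac12,1]$. Hence (5.1) gives $R\ge\sqrt n\,\varepsilon/5$.

Next choose a set $T$ with $\mathbb P(m_0\in T)=\varepsilon^2$, and take
$$F_-=0,\qquad F_+=\sqrt S\,\varepsilon^{-1}m'\,\mathbf 1_{m_0\in T}.$$
Then $\|F_+\|^2=nS$, and the equality in (5.2) shows that the Hellinger distance is at most $\varepsilon$. The chain rule for mutual information gives
$$\Psi_{F_+}=I(m;d)\ge I(m';d\mid m_0)=\tfrac12n\varepsilon^2\Lambda.$$
Hence $R\ge n\varepsilon^2\Lambda/4$. Averaging the two lower bounds gives the constant $\frac1{10}$.

Finally, $F=m'$ has $u=m'/2$, so $\|\gamma\|^2=n/4$. For small $\varepsilon$, the $L^2$ ball of radius $\sqrt8\,\varepsilon$ about this map lies in $\mathcal C_S$. Theorem 5.3 then gives $\liminf R/\varepsilon\ge\sqrt{2n}$. ∎

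## 6. Examples

The worst-case first-order constant is at least $2\sqrt2(\mathbb E_eV)^{1/2}$ for the plug-in criterion, and at most $2\sqrt2\|\gamma\|$ for the projected one. By Proposition 4.2, the second never exceeds the first. The following models, each with a single design, show that the gap can be arbitrarily large.

### 6.1. A linear Gaussian model

Let $m\sim\mathcal N(0,I_n)$ and $F=\sqrt\lambda\,m$ with $\lambda>0$. Then
$$h=\frac n2\log(1+\lambda)+\frac12\Big(\frac{|d|^2}{1+\lambda}-|\eta|^2\Big),\qquad u=\frac F{1+\lambda}.$$
Since $h$ is unbounded, (2.5) fails even for the exact surrogate. Direct computation gives
$$V=\frac{n\lambda}{1+\lambda},\qquad\gamma^2=\frac{n\lambda}{(1+\lambda)^2}.$$
Projection therefore reduces the first-order constant by a factor of at least $\sqrt{1+\lambda}$.

### 6.2. A model with two regimes

Let $(m_0,m')\sim\mathcal N(0,I_{n+1})$ and $F=\sqrt\lambda\,m'\,\mathbf 1_{m_0>0}$. Applying (2.4) conditionally on $m_0>0$ gives $\mathbb E[h\mid m_0>0]\ge\frac n2\log(1+\lambda)$. Since $p_F\ge\varphi_0/2$, we also have $\mathbb E[h\mid m_0\le0]\le\log2$. The law of total variance yields
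$$2\sqrt{2V}\ge\frac n{\sqrt2}\log(1+\lambda)-1.$$
The first-order constant of the plug-in criterion thus grows at least linearly in $n$ and diverges as $\lambda\to\infty$. That of the projected criterion is at most $\sqrt{2n}$ for every $\lambda$.
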